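# The cost of learning correlated equilibria in games with large or compact sets of strategies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many bits two players, each knowing only his own $[0,1]$-valued payoff function, must exchange before the empirical frequencies of their play form a correlated $\varepsilon$-equilibrium. For Lipschitz payoffs on the $d$-dimensional cube and fixed $\varepsilon<1/3$, the answer is $d^{1/(2\varepsilon)+O(1)}$. The same holds for finite games with $2^d$ strategies. For payoffs concave in the player's own strategy, the answer is $d^{\Theta(1/\varepsilon)}$ for small $\varepsilon\geqslant d^{-1/15}$. For Lipschitz, not necessarily concave, payoffs and $\varepsilon$ below a fixed negative power of $2d$, it is $\varepsilon^{-\Theta(d)}$. The lower bounds limit the speed of all uncoupled dynamics in which play is observed with finite precision, whether or not they are based on regret.

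## 1 Introduction

Much of the appeal of Aumann's correlated equilibrium [3] comes from the fact that it can be learned. Players who know only their own payoffs reach it by minimizing their internal regrets (Foster and Vohra [13], Hart and Mas-Colell [16]). Stoltz and Lugosi [20] showed that this remains true in continuous games with convex and compact strategy sets. Their bounds, however, deteriorate quickly with the dimension. On $[0,1]^d$, with concave Lipschitz payoffs and Lipschitz departures, the accuracy after $n$ rounds is of the order of $n^{-1/(d+2)}$.

Dagan, Daskalakis, Fishelson and Golowich [11] and Peng and Rubinstein [19] later found procedures that need only $(\log m/\varepsilon)^{O(1/\varepsilon)}$ rounds to reach accuracy $\varepsilon$ with $m$ strategies. On the cube this is polynomial in $d$ but exponential in $1/\varepsilon$. Fishelson and Mohri [12] obtain similar bounds for calibration.

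All these procedures protect a player against arbitrary opponents, and the lower bounds of [11,19] concern that task. Players who only want to reach an equilibrium together might be much faster. We show that they are not. Following Conitzer and Sandholm [10] and Hart and Mansour [15], we measure a procedure by the number of bits that pass between the players. Our main result (Theorem 3) determines the exponent of $d$ in this number up to an additive constant: it is $1/(2\varepsilon)$. Theorem 4 shows that the exponent remains of order $1/\varepsilon$ for concave payoffs, even if only Lipschitz departures are allowed. Theorem 5 shows that in fixed dimension, without concavity, the best exponent in the rate of convergence is of order $1/d$.

For finite games this is the problem of the communication complexity of approximate correlated equilibrium, see the survey of Babichenko [4]. Ganor and Karthik [14] proved a lower bound of order $m$ when $\varepsilon$ is polynomially small in $m$, and Ko and Schvartzman [17] proved one of order $\varepsilon^{-1/2}\log m$. These bounds are compatible with a cost polynomial in $\log m$ and $1/\varepsilon$, which our results rule out. For Nash equilibria, Babichenko and Rubinstein [5] proved a lower bound polynomial in $m$ at constant accuracy.

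The closest work on concave games is that of Anagnostides, Daskalakis, Farina, Golowich, Sandholm and Zhang [2]. They prove PPAD-hardness, and a lower bound of $2^{\Omega(d/\log d)}$ payoff queries, for equilibria with a prescribed bound on the support and an accuracy polynomially small in $d$. Our bounds put no restriction on the support, cover constant accuracy, and let each player know his whole payoff function.

Section 2 describes the model and Section 3 states the results. The upper bounds, proved in Section 4, are an adaptation of [11,19]. The lower bounds are proved in Section 5 by encoding one search problem in three games. The only advanced tool is a lifting theorem from [9]. In Section 6 we deduce the optimal exponent for internal regret against arbitrary opponents.

## 2 Definitions

### 2.1 Approximate correlated equilibria

We consider two-person games with payoffs in $[0,1]$. We write $h^k(s,s')$ for the payoff of player $k$ when he plays $s\in S^k$ and his opponent, denoted by $-k$, plays $s'$. All distributions $\pi$ over $S^1\times S^2$ considered below have finite support. The *internal regret* of player $k$ under $\pi$ is

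$$R^k(\pi)=\sup_{\psi:S^k\to S^k}\mathbb E_\pi\left[h^k(\psi(I^k),I^{-k})-h^k(I^k,I^{-k})\right],$$

where $(I^1,I^2)$ has distribution $\pi$. The maps $\psi$ are called *departures*. We say that $\pi$ is a *correlated $\varepsilon$-equilibrium* if both regrets are at most $\varepsilon$. The function $R^k$ is convex and 1-Lipschitz for the $\ell_1$ norm. It does not change if randomized departures are allowed.

We use three classes of games. Lipschitz constants refer to the supremum norm.

- $\mathcal F_m$ consists of the games with $S^k=\{1,\dots,m\}$.
- $\mathcal L_d$ consists of the games with $S^k=[0,1]^d$ whose payoffs are 2-Lipschitz in each of the two strategies.
- $\mathcal K_d$ consists of the games with $S^k=[0,1]^d$ whose payoffs are continuous, and concave in the player's own strategy.

Throughout, $\log$ is the logarithm in base 2, and $c,C$ are positive absolute constants whose values may change from line to line.

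### 2.2 Uncoupled procedures and their cost

**Definition 1** In a *protocol* for a class $\mathcal G$, player $k$ is given $h^k$, and both players observe a common source of randomness. They exchange bits, and then each player $k$ outputs a sequence $s^k_1,\dots,s^k_n\in S^k$, where $n$ is arbitrary but fixed in advance. The *cost* is the largest possible number of bits exchanged. We denote by $\mathrm{cc}(\mathcal G,\varepsilon)$ the smallest cost of a protocol such that, in every game of $\mathcal G$,

$$\pi_n=\frac1n\sum_{t=1}^n\delta_{(s_t^1,s_t^2)}$$

is a correlated $\varepsilon$-equilibrium with probability at least $2/3$.

**Remark 2** Suppose that the game is repeated and that, in each round, all that a player observes about his opponent is a signal of at most $\kappa$ bits. Any pair of uncoupled strategies, run for $n$ rounds, is then a protocol of cost at most $2\kappa n$. Reaching accuracy $\varepsilon$ throughout $\mathcal G$ therefore requires

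$$n\geqslant \mathrm{cc}(\mathcal G,\varepsilon)/(2\kappa)$$

rounds, whatever the memory and computing power of the players. Perfect monitoring in $\mathcal F_m$ corresponds to $\kappa=\lceil\log m\rceil$. On the cube, observing each coordinate with a precision polynomial in $\varepsilon/d$ corresponds to $\kappa=O(d\log(d/\varepsilon))$. Some bound on the precision is needed, since one real number can encode a continuous payoff function.

## 3 Main results

### 3.1 Statements

**Theorem 3 (Main result)** *Fix $\varepsilon\in(0,1/3)$, and let $\mathcal G$ be $\mathcal L_d$ or $\mathcal F_{2^d}$. There is a constant $C_\varepsilon$ such that, for all sufficiently large $d$,*

$$d^{\frac1{2\varepsilon}-1}\leqslant \mathrm{cc}(\mathcal G,\varepsilon)\leqslant C_\varepsilon\, d^{\frac1{2\varepsilon}+2}.$$

The next theorem lets $\varepsilon$ decrease with $d$ and includes concave payoffs.

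**Theorem 4 (Uniform version and concave payoffs)** *Let $\mathcal G$ be $\mathcal K_d$, $\mathcal L_d$ or $\mathcal F_{2^d}$. If $d\geqslant C$ and $d^{-1/15}\leqslant\varepsilon\leqslant c$, then*

$$d^{c/\varepsilon}\leqslant \mathrm{cc}(\mathcal G,\varepsilon)\leqslant d^{C/\varepsilon}.$$

*Let $\Lambda=C\varepsilon^{-3}\log^2d$. The lower bound for $\mathcal K_d$ still holds if each payoff is 1-Lipschitz in the player's own strategy and $\Lambda$-Lipschitz in the other, and only $\Lambda$-Lipschitz departures are allowed.*

In particular, no uncoupled dynamics with polynomially many bits per round achieves an accuracy $\mathrm{poly}(d)\,n^{-a}$ in all concave games, for any fixed $a>0$. The last theorem treats high accuracy.

**Theorem 5 (High accuracy)** *For $m\geqslant C$ one has $\mathrm{cc}(\mathcal F_m,(\log m)^{-21})\geqslant m^c$. For all $d\geqslant1$ and $\varepsilon\leqslant(2d)^{-C}$,*

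$$\varepsilon^{-cd}\leqslant \mathrm{cc}(\mathcal L_d,\varepsilon)\leqslant\varepsilon^{-Cd}.$$

The games behind Theorem 5 are not concave. We do not know whether its lower bound extends to $\mathcal K_d$.

### 3.2 Discretized games

Duplicating strategies shows that $\mathrm{cc}(\mathcal F_m,\varepsilon)$ is nondecreasing in $m$. The following lemma, proved in the Appendix, transfers bounds between finite and infinite games.

**Lemma 6** *(i) Let $\eta\in(0,1]$ and $m=(1+\lfloor1/\eta\rfloor)^d$. For $\mathcal G=\mathcal L_d$ or $\mathcal K_d$, one has $\mathrm{cc}(\mathcal G,\varepsilon+2\eta)\leqslant \mathrm{cc}(\mathcal F_m,\varepsilon)$.*

*(ii) For every integer $q\geqslant2$ and all $\varepsilon'>\varepsilon$, one has $\mathrm{cc}(\mathcal F_{q^d},\varepsilon')\leqslant \mathrm{cc}(\mathcal L_d,\varepsilon/(q-1))$.*

## 4 Upper bounds

One player runs the multi-scale procedure of [11,19], the other plays best replies, and then they exchange roles.

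**Proposition 7** *Let $r\geqslant0$ be an integer, $\eta>0$ and $M=\max\{2,\lceil\ln m/(2\eta^2)\rceil\}$. Then*

$$\mathrm{cc}\left(\mathcal F_m,\frac1{2(r+1)}+\eta\right)\leqslant6M^{r+1}\lceil\log m\rceil .$$

**Proof** The players traverse the complete $M$-ary tree of depth $r$ in depth-first order. On entering a node $v$, player 1 announces a list of $M$ strategies, with empirical distribution $\widehat p_v$. At a leaf $u$, player 2 announces a best reply $y_u$ to the average of the $r+1$ distributions $\widehat p_v$ on the path to $u$. The output for this leaf consists of these $r+1$ lists, played against $y_u$. The resulting distribution $\pi$ has $R^2(\pi)=0$.

The list at the root is arbitrary. To define the others, let $q_v$ be the empirical distribution of the $y_u$ over the leaves below $v$. At each internal node, player 1 runs the exponentially weighted average forecaster for $M$ steps. The step for child $v$ produces a mixed strategy $p_v$ and then receives the payoff vector $h^1(\cdot,q_v)$. The average regret against constant strategies is at most $\sqrt{\ln m/(2M)}\leqslant\eta$, see [8, Theorem 2.2]. The list at $v$ is chosen so that $h^1(\widehat p_v,y)\geqslant h^1(p_v,y)-\eta$ for all $y$. It exists because, for $M$ independent draws from $p_v$, the expected largest deficit is at most $\sqrt{\ln m/(2M)}$.

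Now $\pi$ is the average, over $j=0,\dots,r$, of the mean of $\widehat p_v\otimes q_v$ over the nodes of depth $j$. Let $V_j$ be the mean of $\max_sh^1(s,q_v)$ over these nodes. At depth $j$, no departure earns more than $V_j$. The actual payoff is at least $V_{j-1}-2\eta$ if $j\geqslant1$, and at least $0$ if $j=0$. The sum telescopes, so

$$R^1(\pi)\leqslant\frac{V_r+2r\eta}{r+1}\leqslant\frac1{r+1}+2\eta .$$

Repeat with the roles exchanged and concatenate the outputs. Convexity of the regrets gives the stated accuracy. Each run announces at most $2M^r$ lists and $M^r$ replies. □

**Remark 8** The announcements can be replaced by play. At each leaf, the leading player goes through his lists $\lceil1/\eta\rceil$ times, and the other plays his best reply from the second pass on. This adds at most $\eta$ to the regrets.

The upper bound of Theorem 3 follows from Proposition 7 and Lemma 6(i), with $r=\lfloor1/(2\varepsilon)\rfloor$ and $\eta$ small enough in terms of $\varepsilon$. For Theorem 4, take $r=\lceil1/\varepsilon\rceil$ and $\eta=\varepsilon/6$.

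For Theorem 5, let player 1 send his payoff matrix up to an error $\varepsilon/4$. Player 2 computes a correlated equilibrium of the resulting game, rounds it to multiples of $1/\lceil2m^2/\varepsilon\rceil$, and sends it back. Thus $\mathrm{cc}(\mathcal F_m,\varepsilon)\leqslant Cm^2\log(m/\varepsilon)$, and Lemma 6(i) applies.

## 5 Lower bounds

Our games imitate Wald's game of naming the larger number [21], except that a number counts only if it comes with its password. The passwords form a chain, as in the sink-of-verifiable-line problem (see [6]). They are arranged on a tree, as are the actions in the adversarial lower bounds of [11,19]. The role of the tree is that a player gains against *every* larger number by adding one short list of passwords to his strategy. This list depends on his own number, which is what a departure allows.

### 5.1 A chain of passwords

Fix integers $M\geqslant2$, $r\geqslant1$ and $L\geqslant1$. Put $T=M^r$ and $\ell=\lceil\log(8TL)\rceil$. A *token* is a pair $(t,w)$ formed by a *time* $t\in\{0,\dots,T-1\}$ and a word $w\in\{0,1\}^\ell$. It is written with $\lambda=\lceil\log T\rceil+\ell$ bits.

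Given *passwords* $w_0,\dots,w_{T-1}\in\{0,1\}^\ell$, with $w_0=0$, the tokens $g_t=(t,w_t)$ are called *genuine*. For a set $X$ of tokens, let $\tau(X)$ be the largest $t$ such that $g_t\in X$, with $\tau(X)=-1$ if there is none. Write

$$\tau^+=\min\{\tau+1,T-1\},\qquad t[j]=M^j\lfloor t/M^j\rfloor,\qquad \mathrm{key}(t)=(g_{t[0]},\dots,g_{t[r-1]}).$$

The first entry of $\mathrm{key}(t)$ is $g_t$.

**Lemma 9** *For each $\tau\in\{-1,\dots,T-1\}$ there is a set $A(\tau)$ of at most $rM$ times, all larger than $\tau$, such that for every time $t>\tau$, some entry of $\mathrm{key}(t)$ has its time in $A(\tau)$.*

**Proof** For each $j<r$, put in $A(\tau)$ the times in $(\tau,\tau+M^{j+1}]$ that are multiples of $M^j$. Given $t>\tau$, take the largest $j<r$ with $t[j]>\tau$. If $j=r-1$, then $t[j]\leqslant T-1\leqslant\tau+M^r$. Otherwise, $t[j]<t[j+1]+M^{j+1}\leqslant\tau+M^{j+1}$. □

A *query* is a set $X$ of at most $L$ tokens. Its *answer* is a string of $B=1+r\lambda$ bits. The leading bit indicates whether $X$ contains a genuine token, and the other bits spell $\mathrm{key}(\tau(X)^+)$. Let $z\in\{0,1\}^N$ be the table of all answers. The *chain problem* is to output, given $z$, at most $TL$ tokens that include $g_{T-1}$. If $z$ does not come from any choice of passwords, every output is accepted.

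**Lemma 10** *A randomized algorithm that reads at most $T-2$ bits of $z$ solves the chain problem with probability at most $1/4$ for some choice of passwords.*

**Proof** Draw $w_1,\dots,w_{T-1}$ independently and uniformly. We may assume that the algorithm is deterministic and receives whole answers. Consider a modified run in which the $i$-th query is answered as if only $g_0,\dots,g_{i-1}$ counted as genuine in it. This answer depends only on $w_0,\dots,w_i$. Hence the $i$-th query depends only on $w_0,\dots,w_{i-1}$, and it contains some $g_t$ with $t\geqslant i$ with probability at most $L2^{-\ell}$. If this never happens, the modified run is the true one. The output of the modified run is independent of $w_{T-1}$. The probability of success is therefore at most $2TL2^{-\ell}\leqslant1/4$. □

We now split $z$ between the players. The following is Theorem 1.2 of Chattopadhyay, Filmus, Koroth, Meir and Pitassi [9], applied with error $1/2$ to the inner product modulo 2, whose discrepancy is at most $2^{-b/2}$.

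**Theorem 11 (Lifting theorem)** *There is a constant $c_0\geqslant1$ with the following property. Consider a search problem with input $z\in\{0,1\}^N$, and let $b\geqslant c_0\log N$. For each bit of $z$, give each of two players a vector in $\{0,1\}^b$, the bit being the inner product of the two vectors modulo 2. Every public-coin protocol that solves the problem with error at most $1/2$, for all such vectors, has cost at least $c(D-C)b$. Here $D$ is the randomized query complexity of the problem with error $1/2+2^{-b/16}$.*

We take $b=\lceil c_0\log N\rceil$. The number of queries lies between $\max\{2^L,T\}$ and $(2^\lambda+1)^L$, so

$$\max\{L,\log T\}\leqslant b\leqslant CL\lambda. \tag{1}$$

A query can be written with $b$ bits. We call the vectors of player $k$ his *shares*, and denote by $a^k(X)\in\{0,1\}^{bB}$ his shares of the answer to $X$.

As in [5], the strategies of our games contain reports of shares. Player $k$ *decodes* a report about $X$ by taking inner products with the corresponding vectors of $a^k(X)$. If the report consists of his opponent's shares, he obtains the correct bits. We fix a way of reading an arbitrary string of $r\lambda$ bits as $r$ tokens.

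**Proposition 12** *Let $\gamma\in(0,1]$ and $T\geqslant C/\gamma$. Assume that each player builds his payoff function from his own shares and the common randomness, and that the game always belongs to $\mathcal G$. Assume also that, holding one strategy each, the players can run a* read-out *that costs $\beta$ bits and announces at most $L$ tokens.*

*Suppose that for all passwords and all shares of their table, the following holds with probability at least $9/10$ over the construction. For every correlated $\varepsilon$-equilibrium $\pi$, the read-out applied to a pair drawn from $\pi$ announces $g_{T-1}$ with probability at least $\gamma$. Then*

$$\mathrm{cc}(\mathcal G,\varepsilon)\geqslant cTb-4\beta/\gamma .$$

**Proof** Build the game and run an optimal protocol. Draw $\lceil3/\gamma\rceil\leqslant4/\gamma$ independent uniform indices in $\{1,\dots,n\}$ and apply the read-out to the corresponding pairs. At most $TL$ tokens are announced. They include $g_{T-1}$ with probability at least $\frac9{10}\cdot\frac23(1-e^{-3})>\frac12$. By (1), $2^{-b/16}<1/4$ when $T$ is large. Lemma 10 and Theorem 11 then show that the total cost is at least $cTb$. □

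### 5.2 Finite and Lipschitz games: proof of Theorem 3

**Proposition 13** *Let $r\geqslant1$, $\delta=1/(2r+1)$, $0<\varepsilon<\delta$ and $\eta=(\delta-\varepsilon)/2$. If*

$$M\geqslant C\delta/\eta\qquad\text{and}\qquad\log m\geqslant Cr^4M\log^2(M/\eta)/\eta,$$

*then $\mathrm{cc}(\mathcal F_m,\varepsilon)\geqslant cM^{r+1}$.*

**Proof** Take $L=\lceil rM/\eta\rceil$. A strategy is a pair $(X,\alpha)$, where $X$ is a query and $\alpha\in\{0,1\}^{bB}$. Since $\lambda\leqslant Cr\log(M/\eta)$, inequality (1) shows that there are at most $m$ strategies.

A strategy of player $k$ is *honest* if $\alpha=a^k(X)$. Facing $(X',\alpha')$, player $k$ decodes $\alpha'$ as a report about $X'$ and obtains tokens $x_0,\dots,x_{r-1}$. His payoff is

$$h^k\big((X,\alpha),(X',\alpha')\big)=\mathbb 1\{\alpha=a^k(X)\}\;\delta\,\big(1+2\,\#\{j:x_j\in X\}\big)\in[0,1].$$

Consider the following randomized departure, which always leads to an honest strategy.

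- A dishonest player replaces $X$ by $\{g_u:u\in A(-1)\}$.
- An honest player keeps a uniformly chosen subset of $X$ of size $\min\{|X|,L-rM\}$, and adds $\{g_u:u\in A(\tau(X))\}$.

The departure depends on the passwords. This is legitimate, since an equilibrium must resist all departures.

A dishonest player gains at least $\delta$. By Lemma 9, he gains at least $3\delta$ if his opponent is honest. An honest player keeps each token with probability at least $1-\eta$, so his expected gain is at least $-\eta$. If moreover his opponent is honest and $\tau(X')^+>\tau(X)$, then by Lemma 9 he acquires an entry of the key that was not in $X$. His expected gain is then at least $2\delta-\eta$.

Let $E$ be the event that both players are honest and both sets contain $g_{T-1}$. If both are honest and $E$ fails, a player with the smaller value of $\tau$ satisfies $\tau(X')^+>\tau(X)$. In all cases, therefore, the two expected gains add up to at least $2\delta(1-\mathbb 1_E)-2\eta$. For a correlated $\varepsilon$-equilibrium $\pi$, this gives

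$$2\varepsilon\geqslant2\delta(1-\pi(E))-2\eta,\qquad\text{that is,}\qquad\pi(E)\geqslant\eta/\delta .$$

In the read-out, player 1 announces his set. Proposition 12, with $\beta=b$ and $\gamma=\eta/\delta$, gives a cost of at least $cTb\geqslant cM^{r+1}$. □

**Proof of Theorem 3** Let $r\geqslant1$ be the largest integer with $1/(2r+1)>\varepsilon$, so that $r+1\geqslant1/(2\varepsilon)-1/2$. Fix $\varepsilon'$ strictly between $\varepsilon$ and $1/(2r+1)$. For large $d$, Proposition 13 applies with $M=\lfloor d/\log^3d\rfloor$ and yields

$$\mathrm{cc}(\mathcal F_{2^d},\varepsilon')\geqslant c\lfloor d/\log^3d\rfloor^{r+1}\geqslant d^{\frac1{2\varepsilon}-1}. \tag{2}$$

This proves the claim for $\mathcal F_{2^d}$. Lemma 6(ii), with $q=2$, proves it for $\mathcal L_d$. □

The same argument gives the lower bound of Theorem 4 for these two classes. For $d^{-1/15}\leqslant\varepsilon\leqslant1/6$, let $r$ be the largest integer with $1/(2r+1)\geqslant2\varepsilon$. Then $\eta\geqslant\varepsilon/2$, $\delta/\eta\leqslant4$ and $1/(6\varepsilon)\leqslant r+1\leqslant1/\varepsilon$. Proposition 13 applies with $M=\lfloor\sqrt d\rfloor$ and $m=2^d$, and gives $d^{c/\varepsilon}$. For $\mathcal L_d$, use Lemma 6(ii) with $\varepsilon'=2\varepsilon$.

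### 5.3 Concave games: proof of Theorem 4

We store sets in the cube as in a Bloom filter [7]. We also need a Lipschitz way of selecting the last element of such a set. The next lemma, proved in the Appendix, is a variant with polynomial weights of the exponential mechanism of [18].

**Lemma 14** *Let $\mathcal E$ be a totally ordered finite set with first element $e_0$ and $|\mathcal E|\geqslant3$. To each $\sigma\in[0,1]^{\mathcal E}$ with $\sigma_{e_0}=1$, one can assign a distribution $P(\sigma)$ on $\mathcal E$ with the following properties. If $P_e(\sigma)>0$, then $\sigma_e>1/4$ and $\sigma_{e'}<1/2$ for all $e'>e$. Moreover, $\|P(\sigma)-P(\sigma')\|_1\leqslant C\log|\mathcal E|\,\|\sigma-\sigma'\|_\infty$.*

Take $L=1$, $M=\lfloor\sqrt d\rfloor$, $r=\lfloor1/(528\varepsilon)\rfloor$ and $\eta=1/(256r)$. We may assume that $r\geqslant3$.

*Labels.* A *label* is a pair $e=(x,\alpha)$ formed by a token $x$ and a report $\alpha\in\{0,1\}^{bB}$. It is *true for $k$* if $\alpha=a^k(\{x\})$, and *false for $k$* otherwise. Denote by $[x]^k$ the label with token $x$ that is true for $k$.

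Player $k$ decodes any label $e$ into tokens $x^k_0(e),\dots,x^k_{r-1}(e)$. Let $\nu^k(e)$ be the time of $x_0^k(e)$. If $e=[x]^{-k}$, then $\nu^k(e)=\tau(\{x\})^+$, and the decoded tokens form $\mathrm{key}(\nu^k(e))$.

Let $\mathcal E$ consist of all labels and of a dummy $e_0$. By convention, the dummy decodes to the public $\mathrm{key}(0)$, so $\nu^k(e_0)=0$. Player $k$ orders $\mathcal E$ by increasing $\nu^k$, with $e_0$ first and other ties broken arbitrarily. By (1), $\log|\mathcal E|\leqslant Cr^3\log^2d$.

*Scores.* Put $H=\lceil2\eta^{-2}\ln(20T|\mathcal E|)\rceil$. Using the common randomness, attach to each label $H$ independent uniform coordinates in $\{1,\dots,d\}$. The *score* $\sigma_e(s)$ is the average of these coordinates of $s\in[0,1]^d$. Set $\sigma_{e_0}=1$.

For a time $\nu$, let $U^k_\nu\in\{0,1\}^d$ be the indicator of the coordinates attached to the labels $[g_u]^k$ with $u\in A(\nu-1)$. It has at most $rMH$ nonzero entries. Since $r\leqslant d^{1/15}$, we have $2rMH/\eta\leqslant Cr^7\sqrt d\log^2d\leqslant d$ for large $d$. The coordinates of a label that is false for $k$ are independent of $U^k_\nu$. By Hoeffding's inequality, its score at $U_\nu^k$ exceeds $\eta$ with probability at most $\exp(-H\eta^2/2)$. Hence, with probability at least $9/10$,

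$$\sigma_e(U^k_\nu)\leqslant\eta\quad\text{for all }k,\text{ all }\nu,\text{ and all }e\text{ false for }k. \tag{3}$$

*Payoffs.* Let $P^k(s')$ be the distribution of Lemma 14 for the scores of $s'$ and the order of player $k$. Let $f^k(s)$ be the largest score at $s$ of a label false for $k$. Define

$$u^k(s,s')=\sum_{e\in\mathcal E}P^k_e(s')\,\frac1r\sum_{j=0}^{r-1}\sigma_{[x^k_j(e)]^k}(s)-32f^k(s),\qquad h^k=\frac{u^k+32}{33}.$$

The scores of labels are linear and $f^k$ is convex. Thus $h^k$ takes values in $[0,1]$, is concave and 1-Lipschitz in $s$, and is $\Lambda$-Lipschitz in $s'$. It uses only the shares of player $k$.

*Departures.* Assume (3). Write $\vee$ for the coordinatewise maximum, and let

$$\chi^k(s)=\min\{1,(16f^k(s)-1)_+\},\qquad\psi_k(s)=(1-\chi^k(s))\sum_{e}P_e^{-k}(s)\left(s\vee U^k_{\nu^{-k}(e)}\right).$$

The map $\psi_k$ is $\Lambda$-Lipschitz. The point $\psi_k(s)$ is a convex combination of $0$ and of points $s\vee U_\nu^k$. By concavity, its gain is at least the same combination of their gains. We measure gains with $u^k$.

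If $\chi^k(s)>0$, then $u^k(s,\cdot)\leqslant-1$, so moving to $0$ gains at least $1$. Moving to $s\vee U^k_\nu$ lowers no score, and by (3) it raises $f^k$ by at most $\eta$. It therefore gains at least $-32\eta$. Call $s$ *clean* if $f^k(s)\leqslant1/8$. An unclean strategy has $\chi^k=1$, so if either strategy is unclean, the two gains add up to at least $1-32\eta$.

Now let $s^1$ and $s^2$ be clean. Draw $e^k$ from $P^{-k}(s^k)$, independently for $k=1,2$, and put $\nu_k=\nu^{-k}(e^k)$. By Lemma 14, $e^k$ is the dummy or is true for $k$, so the opponent decodes it to $\mathrm{key}(\nu_k)$.

Suppose that $\nu_k\leqslant\nu_{-k}$ and $\nu_k<T-1$. By Lemma 9, $\mathrm{key}(\nu_{-k})$ has an entry $g_u$ with $u\in A(\nu_k-1)$. Since $\nu^{-k}([g_u]^k)=u^+>\nu_k$, the label $[g_u]^k$ comes after $e^k$ in the opponent's order. Its score is therefore below $1/2$ at $s^k$, while it equals $1$ at $s^k\vee U^k_{\nu_k}$. Consequently, $\psi_k$ gains at least

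$$\frac1{2r}\,\mathbb P\{\nu_k\leqslant\nu_{-k},\ \nu_k<T-1\}-32\eta .$$

Let $E$ be the set of pairs such that $s^1$ is clean and some label $e$ has $\sigma_e(s^1)>1/4$ and $\nu^2(e)=T-1$. For a clean pair outside $E$, we have $\nu_1<T-1$ surely, so the two probabilities above add up to at least $1$. For every pair, the two gains thus add up to at least $(1-\mathbb 1_E)/(2r)-1/(4r)$.

If neither departure gains more than $\varepsilon$ under $\pi$ for the payoffs $h^k$, the expectation of this quantity is at most $66\varepsilon\leqslant1/(8r)$. Hence $\pi(E)\geqslant1/4$.

*Read-out.* Player 1 sends $s^1$ up to an error $1/32$, using $4d$ bits. Player 2 looks for a label $e$ with $\nu^2(e)=T-1$ and approximate score above $3/16$, and announces $x_0^2(e)$. On $E$ such a label exists. Any such label has exact score above $1/8$, so it is true for player 1, and the announced token is $g_{T-1}$.

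Proposition 12 gives a cost of at least $cT-16(4d+\lambda)\geqslant d^{c/\varepsilon}$, because $T=\lfloor\sqrt d\rfloor^r$ with $r\geqslant3$. Only the departures $\psi_1$ and $\psi_2$ were used, which proves the last assertion of the theorem as well. □

### 5.4 High accuracy: proof of Theorem 5

Strategies must now be written with $O(\log T)$ bits. Each one will hold a single token and report only two bits of its answer. A tree-shaped payoff makes the player choose a token that is rarely behind his opponent's. A zero-sum game of hide and seek, in the spirit of Althöfer [1], makes him spread his reports over all positions.

Take $M=2$ and $L=1$, so that $T=2^r$, $\ell=r+3$ and $b\leqslant Cr$. We use the dyadic subintervals of $\Omega=\{0,\dots,T-1\}$. An *index* is a pair $i=(j,p)$ with $0\leqslant j<r$ and $1\leqslant p\leqslant\ell$. It designates, within an answer, bit $p$ of the password in entry $j$ of the key. There are $Q=r\ell$ indices. Put

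$$\mu=\frac1{16r},\qquad\theta=\frac\mu{96},\qquad\zeta=\frac\theta{20Q^2},$$

and note that $3\zeta\leqslant\mu\theta/2$.

*The game.* A strategy $s$ consists of

- a dyadic interval $J$ and a word $w\in\{0,1\}^\ell$,
- an index $i$ and two reports in $\{0,1\}^b$,
- a *guess* $(G,\iota)$, formed by a dyadic interval and an index.

There are at most $2^{Cr}$ strategies. The token of $s$ is $x(s)=(\min J,w)$ if $J\neq\Omega$, and $x(s)=g_0$ if $J=\Omega$. The strategy is *honest* if the reports are the player's shares of the leading bit and of bit $i$ of the answer to $\{x(s)\}$.

We mark the components of the opponent's strategy $s'$ with primes and put $t=(\min J')^+$. The player decodes the two reports of $s'$ into bits $v$ and $y$. If $s'$ is honest, then $v=1$ exactly when $x(s')$ is genuine, and in that case $y$ is bit $p'$ of $w_{t[j']}$. Define

$$f_J(t)=-\mathbb 1\{t>\max J\}+\mu\sum_{K\text{ dyadic},\ J\subseteq K\neq\Omega}\big(\mathbb 1\{t\in K\}-\theta\big),$$

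$$\Phi(J,w;s')=\begin{cases}f_J(t)-\mathbb 1\{v=1,\ t\in J,\ |J|=2^{j'},\ w(p')\neq y\}&\text{if }J\neq\Omega,\\ (1-v)/\zeta&\text{if }J=\Omega,\end{cases}$$

$$Z(G,\iota;s')=\mathbb 1\{t\in G\}\left(\mathbb 1\{i'=\iota\}-1/Q\right).$$

The function $Z$ involves no shares, so both players know it. The payoff is

$$u^k(s,s')=\Phi(J,w;s')+Z(G,\iota;s')-Z(G',\iota';s)-\mathbb 1\{s\text{ is dishonest}\}.$$

It takes values in $[-6,2+1/\zeta]$. We set $h^k=\zeta(u^k+6)/2$ and consider a correlated $(\zeta^4/200)$-equilibrium $\pi$. Measured with $u^k$, both regrets are at most $\zeta^3/100$.

*Step 1: most recommendations are regular.* Conditionally on a recommendation $s$ to a given player, define three nonnegative numbers:

- $\Delta(s)$ is the largest increase in the expectation of $\Phi$ obtainable by changing $(J,w)$;
- $Z^*(s)$ is the largest expectation of $Z$ over all guesses;
- $D(s)$ is the probability that the opponent is dishonest.

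Let each player depart to an optimal $(J,w)$, an optimal guess, a uniform index and honest reports. The term $Z(G',\iota';\cdot)$ then has mean zero. The original $Z$ terms cancel when the two gains are added. Hence

$$\sum_{k=1,2}\mathbb E_\pi\left[\Delta(I^k)+Z^*(I^k)+D(I^k)\right]\leqslant\zeta^3/50. \tag{4}$$

Call $s$ *regular* if the three numbers are at most $\zeta$. Each player receives an irregular recommendation with probability at most $\zeta^2/50$.

Fix a regular $s$. Let $q$ be the conditional distribution of $t$, and let $F(K)$ be the expectation of $f_K$ under $q$. Then $F(\Omega)=0$ and $F\leqslant\mu r=1/16$. If the player chooses $K\neq\Omega$ with the correct password $w_{\min K}$, the indicator in $\Phi$ vanishes against every honest opponent. If he chooses $\Omega$, then $\Phi\geqslant0$. Therefore

$$\mathbb E[\Phi(J,w;s')\mid s]\geqslant\max_KF(K)-2\zeta. \tag{5}$$

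*Step 2: near-maximizers of $F$.* We claim that

$$F(J)\geqslant\max_KF(K)-3\zeta\quad\Longrightarrow\quad q(J)\geqslant\theta/2\ \text{ and }\ q\{t>\min J\}\leqslant1/4. \tag{6}$$

If $|J|>1$, let $J_0$ and $J_1$ be its lower and upper halves. Then

$$F(J_1)-F(J)=\mu(q(J_1)-\theta),\qquad F(J_0)-F(J)=\mu(q(J_0)-\theta)-q(J_1).$$

Both differences are at most $\mu\theta$. Hence $q(J_1)\leqslant2\theta$ and $q(J_0)\leqslant2\theta+2\theta/\mu$, so that $q(J)\leqslant6\theta/\mu=1/16$. In particular, $J\neq\Omega$.

Whatever the length of $J$, comparison with its parent gives $\mu(q(J)-\theta)\geqslant-3\zeta$, hence $q(J)\geqslant\theta/2$. Comparison with $\Omega$ gives $q\{t>\max J\}\leqslant\mu r+3\zeta\leqslant1/8$. This proves (6).

*Step 3: regular recommendations carry genuine tokens.* This is clear if $J=\Omega$, so assume that $J\neq\Omega$. By (5), the hypothesis of (6) holds, and the indicator in $\Phi$ has conditional expectation at most $2\zeta$. Comparison with the choice $\Omega$ gives $\mathbb P\{v=0\mid s\}/\zeta\leqslant F(J)+\zeta\leqslant1$.

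Since $Z^*(s)\leqslant\zeta$, every index $\iota$ satisfies $\mathbb P\{t\in J,\,i'=\iota\mid s\}\leqslant q(J)/Q+\zeta$. These $Q$ probabilities add up to $q(J)$, so each of them is at least

$$q(J)/Q-Q\zeta\geqslant9Q\zeta .$$

Suppose that $w$ differs from $w_{\min J}$ in position $p$, and take $\iota=(\log|J|,p)$. The indicator equals $1$ whenever $t\in J$, $i'=\iota$, $v=1$ and the opponent is honest. This has conditional probability at least $9Q\zeta-2\zeta>2\zeta$, a contradiction.

*Step 4: the last token is played.* By (4) and Step 3, each player decodes $v=0$ with probability at most $\zeta^3/50+\zeta^2/50\leqslant\zeta^2/25$. By Markov's inequality, outside an event of probability at most $1/16$, his recommendation $s$ is regular and satisfies $\mathbb P\{v=0\mid s\}\leqslant\zeta^2$. For such $s$, the left-hand side of (5) is at most $F(J)+\zeta$, even if $J=\Omega$. So (6) applies.

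Write $\tau_k$ for the time of $x(I^k)$. We have shown that

$$\pi\{\tau_{-k}^+>\tau_k\}\leqslant\tfrac14+\tfrac1{16},\qquad k=1,2 .$$

One of these two events occurs unless $\tau_1=\tau_2=T-1$, so the latter has probability at least $3/8$. By Step 3, $x(I^1)=g_{T-1}$ with probability at least $1/4$.

*Conclusion.* In the read-out, player 1 announces his token. For large $r$, Proposition 12 gives $\mathrm{cc}(\mathcal F_m,\zeta^4/200)\geqslant c2^r$ whenever $\log m\geqslant Cr$. Since $\zeta\geqslant cr^{-5}$, the first assertion of the theorem follows by taking $r=\lfloor(\log m)/C\rfloor$.

For the second, apply Lemma 6(ii) with $q=\lfloor\varepsilon^{-1/2}\rfloor$ and $m=q^d$. If $\varepsilon\leqslant(2d)^{-C}$ with $C$ large, then $(q-1)\varepsilon<\sqrt\varepsilon\leqslant(\log m)^{-21}$. Therefore $\mathrm{cc}(\mathcal L_d,\varepsilon)\geqslant m^c\geqslant\varepsilon^{-cd/3}$. □

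## 6 A link with internal regret against arbitrary opponents

Consider a deterministic rule that chooses a mixed strategy $p_t$ over $m$ actions, given the past payoff vectors $u_1,\dots,u_{t-1}\in[0,1]^m$. Let $n(m,\varepsilon)$ be the smallest horizon $n$ for which some rule guarantees, for all sequences of payoff vectors,

$$\max_\psi\frac1n\sum_{t=1}^n\sum_sp_t(s)\big(u_t(\psi(s))-u_t(s)\big)\leqslant\varepsilon .$$

The left-hand side is also known as swap regret. For large $m$, the lower bounds of [11,19] on this horizon are exponential in a fractional power of $1/\varepsilon$ and do not grow with $m$. Our results show that the form of their upper bound is the right one.

**Corollary 15** *For fixed $\varepsilon\in(0,2/3)$, there are constants $c_\varepsilon,C_\varepsilon>0$ such that, for all large $m$,*

$$c_\varepsilon(\log m)^{1/\varepsilon-3}\leqslant n(m,\varepsilon)\leqslant C_\varepsilon(\log m)^{1/\varepsilon}.$$

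**Proof** For the upper bound, use the tree of Proposition 7 with $r=\lfloor1/\varepsilon\rfloor$, one round per leaf, and the $p_v$ in place of the lists. The regret is at most $1/(r+1)+\eta$, which is at most $\varepsilon$ for small $\eta$.

For the lower bound, fix $\eta>0$ and let player 1 follow an optimal rule in a game of $\mathcal F_m$. In each round he sends $\lceil C\eta^{-2}\log m\rceil$ independent draws from $p_t$. Player 2 announces a best reply $y_t$ to their empirical distribution, and player 1 sets $u_t=h^1(\cdot,y_t)$. By Hoeffding's maximal inequality, $y_t$ falls short of a best reply to $p_t$ by at most $\eta/6$ in expectation. With probability at least $5/6$, the average of the $p_t\otimes\delta_{y_t}$ therefore has regrets at most $\varepsilon$ and $\eta$.

Repeat with the roles exchanged, and let the players replace each mixed strategy by a long list that approximates it. This gives

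$$\mathrm{cc}(\mathcal F_m,\varepsilon/2+\eta)\leqslant C\eta^{-2}\,n(m,\varepsilon)\log^2m .$$

For small $\eta$, inequality (2) applies with $\varepsilon/2$ in place of $\varepsilon$, with $\varepsilon'=\varepsilon/2+\eta$ and $d=\lfloor\log m\rfloor$. The claim follows. □

## Appendix

### Proof of Lemma 6

(i) Restrict the game to the grid $(\eta\mathbb Z\cap[0,1])^d$, which has $m$ points. For every $s$, the box $(1-\eta)s+\eta[0,1]^d$ contains a grid point $a$. In $\mathcal K_d$, concavity and nonnegativity give $h^k(a,\cdot)\geqslant(1-\eta)h^k(s,\cdot)$. In $\mathcal L_d$, we use $\|a-s\|_\infty\leqslant\eta$. In both cases $h^k(a,\cdot)\geqslant h^k(s,\cdot)-2\eta$. Allowing departures outside the grid thus adds at most $2\eta$ to the regrets.

(ii) Identify the strategies of a game in $\mathcal F_{q^d}$ with the points of the grid of mesh $2\rho=1/(q-1)$ in $[0,1]^d$. For a grid point $a$, let $\varphi_a(s)=(1-\|s-a\|_\infty/\rho)_+$. At most one of these numbers is positive. Define the mixed strategy

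$$p(s)=\sum_a\varphi_a(s)\,\delta_a+\Big(1-\sum_a\varphi_a(s)\Big)\delta_0 ,$$

so that $p(a)=\delta_a$ on the grid.

The total variation distance between $p(s)$ and $p(s')$ is at most $\|s-s'\|_\infty/\rho$. This is clear if at most one function $\varphi_a$ is nonzero on $\{s,s'\}$. If $\varphi_a(s)$ and $\varphi_{a'}(s')$ are positive with $a\neq a'$, the distance is at most their sum, and the bound follows from $\|a-a'\|_\infty\geqslant2\rho$. Hence the payoffs $2\rho\,h^k(p(s),p(s'))$ define a game in $\mathcal L_d$.

Let $\pi_n$ be a correlated $2\rho\varepsilon$-equilibrium of this game, and let $\bar\pi$ be the average of the $p(s_t^1)\otimes p(s_t^2)$. A departure $\psi$ of the finite game induces a randomized departure on the cube: draw $a$ from $p(s)$ and play $\psi(a)$. Its gain under $\pi_n$ is $2\rho$ times the gain of $\psi$ under $\bar\pi$. So $\bar\pi$ is a correlated $\varepsilon$-equilibrium.

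Finally, each player privately approximates each $p(s_t^k)$ by a list of length $n_0$. Round $t$ is replaced by $n_0^2$ rounds $(i,j)$, in which player 1 uses his $i$-th entry and player 2 his $j$-th. For $n_0$ large in terms of $q^d$ and $\varepsilon'-\varepsilon$, the result is a correlated $\varepsilon'$-equilibrium. □

### Proof of Lemma 14

Let $a=\lceil\ln|\mathcal E|\rceil$. With the maximum of the empty set taken to be $0$, define

$$q_e=\Big(\min\Big\{\sigma_e-\tfrac14,\ \tfrac12-\max_{e'>e}\sigma_{e'}\Big\}\Big)_+,\qquad P_e=\frac{q_e^a}{\sum_{e'}q_{e'}^a}.$$

The last $e$ with $\sigma_e\geqslant3/8$ has $q_e\geqslant1/8$, so $P$ is well defined. The statement on the support is immediate.

Each $q_e$ is 1-Lipschitz in $\sigma$. Along the segment from $\sigma$ to $\sigma'$, Hölder's inequality bounds the $\ell_1$ norm of the derivative of $P$, almost everywhere, by

$$2a\,\frac{\sum_eq_e^{a-1}}{\sum_eq_e^a}\,\|\sigma-\sigma'\|_\infty\leqslant\frac{2a\,|\mathcal E|^{1/a}}{(\sum_eq_e^a)^{1/a}}\,\|\sigma-\sigma'\|_\infty\leqslant44\,a\,\|\sigma-\sigma'\|_\infty .\qquad\Box$$
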